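# Limit Laws for the Policy and the Regret of Empirical Dynamic Programming in Nonconvex Stochastic Optimal Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the asymptotic law of the policy computed by empirical dynamic programming, and of its regret, in discounted infinite-horizon control. The state is continuous and of any dimension, and the controls may be continuous, discrete or mixed. With $N$ samples, $N^{1/2}$ times the policy error converges to a random measure, part of which lives on the surfaces where the optimal policy jumps. The regret multiplied by $N$ converges in distribution and in all moments. Its limiting mean is a local asymptotic minimax lower bound for all data-driven policies, and empirical dynamic programming attains this bound in regular models. We also find the bias of order $1/N$ of the empirical optimal value. Besides smoothness, the limit theorems need only a twist condition. It holds, for example, for every control-affine system with nonsingular drift and strongly convex control cost, whatever the state cost. For such systems nothing has to be assumed about uniqueness, margins or curvature of the unknown solution.

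**Key words.** empirical dynamic programming; sample average approximation; policy regret; semiconcavity; bounded variation; local asymptotic minimax

## 1 Introduction

When the noise distribution of a stochastic optimal control (SOC) problem is unknown, one can solve the dynamic programming (DP) equation under the empirical distribution of $N$ observations. This method is called empirical DP or sample average approximation (SAA). Chen, Isik and Milz [5] prove central limit theorems (CLTs) for the resulting value function and leave aside the distribution of the resulting policy. The policy, however, is what gets implemented. We ask how it fluctuates, how much it loses against an optimal policy, and whether the same data could be used better.

These are second-order questions. Let $Q$ and $\hat Q_N$ be the population and SAA action-value functions. Our first step is an expansion
$$\hat Q_N=Q+N^{-1/2}b_N+N^{-1}c_N,$$
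where $b_N$ converges to a Gaussian process in the Lipschitz norm and $c_N$ is tight in the sup norm. The difficulty is that one sample is reused in every period, and the empirical transition operator does not smooth. We therefore never differentiate the SAA value function or place it in a Donsker class. Instead we insert $Q+N^{-1/2}b_N$ into the empirical DP equation and analyze the residual.

The second step carries this expansion through the minimization over controls. At a unique nondegenerate interior minimizer, a perturbation $\varepsilon b$ moves the control by about $-\varepsilon Q_{uu}^{-1}\nabla_ub$. In nonconvex problems there are states where this fails, because the optimal policy jumps or $Q_{uu}$ is singular. Such states may form a null set and still account for a fixed fraction of the regret. The usual remedy is to assume a margin condition. We derive one instead. The value function $V$ is semiconcave, so its Hessian is a finite measure. Under a twist condition, this measure controls the instability of the optimal decision, and each of its absolutely continuous, jump and Cantor parts contributes an explicit term to the limit.

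### 1.1 Contributions

(i) We obtain the limit laws of the SAA policy and of its regret in every state dimension (Theorem 2.3).

(ii) We compute the second variation of the minimum over controls, allowing ties, degenerate minimizers and active constraints (Theorem 2.2). We verify the twist condition from model data for two large classes, and show that it is generic when constraints do not bind (Proposition 2.4).

(iii) We find the exact bias of the SAA optimal value (Theorem 3.1). We also prove that in regular models the SAA policy is asymptotically optimal, including the constant (Theorem 3.2).

### 1.2 Related literature

**Static stochastic optimization.** Rescaled SAA solutions converge to the minimizer of a random quadratic program [15, 18]. See [8] for local minimax theory and [13] for bias corrections of Akaike type. The absolutely continuous part of our limit is that quadratic program, solved state by state.

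**Empirical dynamic programming.** The limit theorems of [5, 16, 19] concern values, to first order. Our first-order term solves the action-value version of the linear fixed point equation in [5]. For finite-horizon inventory control, [24] proves asymptotic normality of the parameters of $(s,S)$ policies. We know of no earlier limit law for the SAA policy or its regret in continuous-state, infinite-horizon models whose optimal policy has no parametric form.

**Fast rates.** Regret rates faster than $N^{-1/2}$ are known under margin conditions [12] and under stability or curvature conditions [7]. Wang, Blanchet and Glynn [23] find the minimax rate, up to a logarithm, in terms of assumed growth and margin exponents of $Q$. These works bound the order of the regret. They do not give its law or its constant.

**Decision boundaries.** Surface integrals over regular decision boundaries appear in one-stage problems [10, 14]. Our jump term has that form when two controls tie.

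**Tools.** The twist condition is modeled on its namesake in optimal transport [22], and semiconcavity is classical in control [3]. The oscillation estimate (A.3) appears in [4]. Identifying a limit measure through its densities is the blow-up method [11]. Controlling empirical gradients through convexity is familiar from M-estimation [17]. The lower bound follows the Hájek–Le Cam scheme [20].

### 1.3 Outline

Section 2 states the limit theorem, Section 3 treats bias and optimality, and Section 4 gives an application. The proofs of the general results are in the appendices.

## 2 The SAA policy in infinite-horizon stochastic optimal control

Fix $\gamma\in(0,1)$. We minimize
$$J(\pi)=\mathbb E\sum_{t\ge0}\gamma^tf(x_t,\pi(x_t),\xi_t),\qquad x_{t+1}=F(x_t,\pi(x_t),\xi_t),$$
over Borel policies $\pi:\mathcal X\to\mathcal U$. The $\xi_t$ are i.i.d. with law $P$ on a compact Euclidean set $\Xi$. The initial state is independent of them and has density $\rho_0$. We write $z=(x,u)$.

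### 2.1 Model assumptions and notation

**Assumption 1 (Smooth compact model).**

(i) $\mathcal X\subset\mathbb R^n$ is a convex body. $\mathcal U\subset\mathbb R^m$ is a finite union of pairwise disjoint polytopes, which may be single points. We fix a convex body $\mathcal Z\supset\mathcal X\times\mathcal U$ and a compact convex neighborhood $\mathcal Z_+$ of $\mathcal Z$.

(ii) The maps $f$ and $F$ are continuous on $\mathcal Z_+\times\Xi$, and $F$ takes values in a compact set $\mathcal X_0\subset\operatorname{int}\mathcal X$. For some $K$ and all $\xi$, the maps $f(\cdot,\xi)$, $F(\cdot,\xi)$ and $\nabla_zF(\cdot,\xi)$ are $K$-Lipschitz, and $f(\cdot,\xi)+K|\cdot|^2$ is convex. The mean cost $\bar f=\mathbb Ef(\cdot,\xi)$ is $C^2$.

(iii) $F(z,\xi)$ has a density $p(\cdot\mid z)$, and $p,\nabla_zp,\nabla_z^2p$ are continuous on $\mathbb R^n\times\mathcal Z_+$. The density $\rho_0$ is continuous and vanishes outside $\mathcal X_0$.

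Fix an open set $\mathcal O\supset\mathcal X_0$ whose closure lies in $\operatorname{int}\mathcal X$. *Weak convergence* of measures on $\mathcal O$ means convergence against every $w\in C_c(\mathcal O)$. The norm $\|\cdot\|_{\rm Lip}$ is the sup norm plus the Lipschitz constant on $\mathcal Z$. We write $\rightsquigarrow$ for convergence in distribution in the sense of [21].

Let $[\mathcal AW](z)=\mathbb EW(F(z,\xi))$ and $[\Psi q](x)=\min_{u\in\mathcal U}q(x,u)$. Assumption 1(iii) gives
$$\|\mathcal AW\|_{C^2}\le C\|W\|_{L^1(\mathcal X_0)}.\tag{2.1}$$
Let $\hat P_N$ be the empirical law of an i.i.d. sample $\xi^{(1)},\dots,\xi^{(N)}$ from $P$. Replacing $P$ by $\hat P_N$ in $\bar f$ and $\mathcal A$ gives $\hat f_N$ and $\hat{\mathcal A}_N$. The action-value functions are the unique continuous solutions of
$$Q=\bar f+\gamma\mathcal A\Psi Q,\qquad \hat Q_N=\hat f_N+\gamma\hat{\mathcal A}_N\Psi\hat Q_N.$$
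The value functions are $V=\Psi Q$ and $\hat V_N=\Psi\hat Q_N$. By (2.1), $Q$ is $C^2$.

Let $\mathcal U^\star(x)$ be the set of minimizers of $Q(x,\cdot)$ on $\mathcal U$. We fix a Borel selection $\pi^\star$ and write $q^\star(x)=q(x,\pi^\star(x))$. The *SAA policy* $\hat\pi_N$ is any minimizer of $\hat Q_N(x,\cdot)$ that is jointly measurable in the sample and in $x$.

Put $g(x,u)=Q(x,u)-V(x)$. Let $\rho_t^\pi$ be the density of $x_t$ under $\pi$, and let $\rho^\pi=\sum_t\gamma^t\rho_t^\pi$ and $\rho=\rho^{\pi^\star}$. These functions belong to $C_c(\mathcal O)$ and are bounded uniformly in $\pi$. A telescoping sum shows that the regret of $\pi$ is
$$\operatorname{Reg}(\pi):=J(\pi)-J(\pi^\star)=\int g(x,\pi(x))\rho^\pi(x)\,dx.\tag{2.2}$$

For $u\in\mathcal U^\star(x)$, consider the polytope that contains $u$. Let $\mathcal F(x,u)$ be its face on which $v\mapsto\nabla_uQ(x,u)\cdot v$ is minimal. This face contains $u$. The *critical cone* $\mathcal C(x,u)$ is the cone generated by $\mathcal F(x,u)-u$, and $L(x,u)$ is its linear span. We write $Q_{xu}$ for the $n\times m$ matrix of mixed derivatives.

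**Assumption 2 (Twist).** For every $x\in\mathcal X$:

(i) the map $u\mapsto\nabla_xQ(x,u)$ is injective on $\mathcal U^\star(x)$;

(ii) if $u\in\mathcal U^\star(x)$, $0\ne d\in L(x,u)$ and $Q_{xu}(x,u)d=0$, then $d^\top Q_{uu}(x,u)d>0$.

Ties and flat minima are thus allowed, provided that a change of state resolves them to first order. Section 2.4 verifies the condition without knowledge of $Q$.

### 2.2 Second variation of the minimum

Let $\mathcal J$ be the set of $x\in\mathcal O$ with more than one optimal control, and let $\mathcal H^{n-1}$ be Hausdorff measure. Omitted arguments are $(x,\pi^\star(x))$.

**Proposition 2.1 (Structure of the optimal policy).** Suppose that Assumptions 1 and 2 hold.

(i) $\pi^\star$ has bounded variation on $\mathcal O$, and $Q_{uu}$ is positive definite on $L$ for almost every $x\in\mathcal O$.

(ii) $\mathcal J$ is countably $(n-1)$-rectifiable. For $\mathcal H^{n-1}$-almost every $x\in\mathcal J$, the vectors $\nabla_xQ(x,u)$, $u\in\mathcal U^\star(x)$, lie on a line parallel to the unit normal $\nu(x)$ of $\mathcal J$.

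(iii) The distribution $-\Delta V$ is a measure, and the restriction $\Lambda^c$ of its singular part to $\mathcal O\setminus\mathcal J$ is nonnegative. The Cantor part of $D\pi^\star$ equals $s\nu^\top\Lambda^c$ for a bounded field $s(x)\in\mathbb R^m$ and a unit field $\nu(x)\in\mathbb R^n$.

Fix $b\in C^1(\mathcal Z)$. For almost every $x$, the quadratic program
$$\min_{d\in\mathcal C}\ \tfrac12d^\top Q_{uu}d+\nabla_ub\cdot d\tag{2.3}$$
has a unique solution $d[b](x)$. We denote its optimal value by $-E_{\rm a}[b](x)$.

For $x\in\mathcal J$ as in part (ii) and $t\neq0$, let $u_t$ be the unique minimizer of $t\nu\cdot\nabla_xQ(x,\cdot)$ on $\mathcal U^\star(x)$. Let $v_t$ minimize
$$k_t(u)=b(x,u)+t\nu\cdot\nabla_xQ(x,u)$$
on $\mathcal U^\star(x)$. By Assumption 2(i), $v_t$ is unique wherever the concave function $t\mapsto k_t(v_t)$ is differentiable. Set
$$E_{\rm j}[b](x)=\int_{\mathbb R}\big(k_t(u_t)-k_t(v_t)\big)dt,\qquad d_{\rm j}[b](x)=\int_{\mathbb R}(v_t-u_t)\,dt.$$
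We define a nonnegative measure and a vector measure on $\mathcal O$ by
$$\begin{aligned}\mathcal E[b]&=E_{\rm a}[b]\,dx+E_{\rm j}[b]\,\mathcal H^{n-1}|_{\mathcal J}+\tfrac12(s\cdot\nabla_ub)^2\Lambda^c,\\ \mathcal D[b]&=d[b]\,dx+d_{\rm j}[b]\,\mathcal H^{n-1}|_{\mathcal J}-(s\cdot\nabla_ub)\,s\,\Lambda^c,\end{aligned}\tag{2.4}$$
and we put $\mathcal R(b)=\int\rho\,d\mathcal E[b]$.

**Theorem 2.2.** Under Assumptions 1 and 2, for every $b\in C^1(\mathcal Z)$,
$$\varepsilon^{-2}\big(V+\varepsilon b^\star-\Psi(Q+\varepsilon b)\big)\,dx\to\mathcal E[b]\quad\text{weakly as }\varepsilon\downarrow0.$$

If $\mathcal U^\star(x)=\{u^+,u^-\}$ and $[q]=q(x,u^+)-q(x,u^-)$, the jump terms are
$$E_{\rm j}[b]=\frac{[b]^2}{2\,|[\nabla_xQ]|},\qquad d_{\rm j}[b]=-\frac{[b]\,(u^+-u^-)}{|[\nabla_xQ]|}.\tag{2.5}$$
We call the model *regular* if exactly two controls are optimal at $\mathcal H^{n-1}$-almost every point of $\mathcal J$, and $\mathcal C$ is a subspace for almost every $x$ (strict complementarity). In that case $\mathcal D$ is linear and $\mathcal R$ is a quadratic form.

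### 2.3 Limit theorem for the policy and the regret

Let $\Phi(z,\xi)=f(z,\xi)+\gamma V(F(z,\xi))$. For $q\in C(\mathcal Z)$, let $\mathcal Sq$ be the unique solution $b$ of
$$b=q+\gamma\mathcal Ab^\star.$$
By (2.1), $\mathcal S$ is a bounded linear operator for the sup, Lipschitz and $C^1$ norms. Define
$$\psi(\cdot,\xi)=\mathcal S[\Phi(\cdot,\xi)-Q],\qquad b_N=N^{-1/2}\sum_{i=1}^N\psi(\cdot,\xi^{(i)}).$$
Let $\mathfrak B$ be the centered Gaussian process with covariance $\mathbb E[\psi(z,\xi)\psi(z',\xi)]$.

**Theorem 2.3.** Suppose that Assumptions 1 and 2 hold.

(i) The process $\mathfrak B$ has $C^1$ paths, and $b_N\rightsquigarrow\mathfrak B$ in the Lipschitz norm. The remainder $c_N=N(\hat Q_N-Q-N^{-1/2}b_N)$ is tight in $C(\mathcal Z)$.

(ii) For every $w\in C_c(\mathcal O)$ and almost every $x\in\mathcal O$,
$$N^{1/2}\!\int w\,(\hat\pi_N-\pi^\star)\,dx\rightsquigarrow\int w\,d\mathcal D[\mathfrak B],\qquad N^{1/2}\big(\hat\pi_N(x)-\pi^\star(x)\big)\rightsquigarrow d[\mathfrak B](x).$$

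(iii) $N\operatorname{Reg}(\hat\pi_N)\rightsquigarrow\mathcal R(\mathfrak B)$, and all moments converge. In particular,
$$\mathbb E\operatorname{Reg}(\hat\pi_N)=\frac{\mathfrak r}{N}+o(N^{-1}),\qquad \mathfrak r:=\mathbb E\mathcal R(\mathfrak B)<\infty.$$

These convergences hold jointly. In a regular model, $\mathcal D[\mathfrak B]$ is a Gaussian random measure and $\mathcal R(\mathfrak B)$ is a weighted sum of independent $\chi_1^2$ variables.

The pointwise limit in (ii) captures only the first term of $\mathcal D[\mathfrak B]$. When $\mathcal U$ is finite, that term vanishes and the whole limiting regret comes from $\mathcal J$.

### 2.4 Sufficient conditions for the twist assumption

**Proposition 2.4.** Suppose that Assumption 1 holds. Then Assumption 2 holds in the following two cases.

(i) *Control-affine systems.* $\mathcal U$ is a polytope and, with $y=G(x)+Bu$,
$$\bar f(x,u)=\ell_1(x)+\ell_2(u)+\ell_3(y),\qquad p(\cdot\mid x,u)=p_0(\cdot\mid y).$$
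Here $G,\ell_1,\ell_2,\ell_3$ are $C^2$, $p_0$ has the smoothness required of $p$, the Jacobian of $G$ is everywhere invertible, and $\nabla^2\ell_2$ is positive definite. The matrix $B$ is arbitrary.

(ii) *Observed prices.* The state is $x=(x',x'')$, the density $p$ does not depend on $x''$, and $u\mapsto\nabla_{x''}\bar f(x,u)$ is injective with injective derivative. An example is $\bar f=\ell(x',u)+x''\cdot u$.

Moreover, the assumption is generic in the following sense.

(iii) Let $\Theta$ be the open set of $\theta\in C^2(\mathcal Z_+)$ such that, for the cost $f+\theta$, every optimal control lies in the relative interior of its polytope. (For finite $\mathcal U$, this is the whole space.) Assumption 2 holds on an open dense subset of $\Theta$. On a dense subset the model is also regular.

**Example 2.5 (Twist cannot be dropped).** Let $n=1$, $\mathcal U=\{0,1\}$, $\xi=(\xi',\xi'')$, $F=\xi'$ and $f=u(x^3+\xi'')$. Suppose that $\xi''$ is centered and nonconstant, with sample mean $\bar\xi''$, and that $\rho(0)>0$. The SAA policy errs between $0$ and $-(\bar\xi'')^{1/3}$. Its regret is asymptotic to $\rho(0)|\bar\xi''|^{4/3}/4$, which has order $N^{-2/3}$.

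## 3 Bias and asymptotic optimality

### 3.1 Bias of the SAA optimal value

Let $\hat\vartheta_N=\int\hat V_N\rho_0\,dx$ and $\psi^\star(x,\xi)=\psi(x,\pi^\star(x),\xi)$. Define
$$\kappa=\gamma\int\mathbb E\big[\psi^\star\big(F(x,\pi^\star(x),\xi),\xi\big)\big]\rho(x)\,dx.$$

**Theorem 3.1.** Under Assumptions 1 and 2,
$$N\,\mathbb E[\hat\vartheta_N-J(\pi^\star)]\to\kappa-\mathfrak r,\qquad N\,\mathbb E[J(\hat\pi_N)-\hat\vartheta_N]\to2\mathfrak r-\kappa.$$

The term $2\mathfrak r$ is the analogue of Akaike's correction. The term $\kappa$ comes from reusing the sample over time and can have either sign. For example, take a single control, $F=\xi$, $\mathbb E\xi=0$ and $f=\pm x\xi$. Then $\mathfrak r=0$ and $\kappa=\pm\gamma\operatorname{Var}(\xi)/(1-\gamma)$.

### 3.2 A lower bound for all data-driven policies

For bounded measurable $h$ with $\mathbb Eh(\xi)=0$ and large $N$, let $dP_{h,N}=(1+N^{-1/2}h)\,dP$. Write $\operatorname{Reg}_{h,N}$ for the regret when the noise law is $P_{h,N}$, and $\mathbb E_{h,N}$ for expectation when the sample is drawn from it. A *data-driven policy* is a measurable map from the sample and the state to $\mathcal U$.

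**Theorem 3.2.** Under Assumptions 1 and 2, every sequence of data-driven policies $\tilde\pi_N$ satisfies
$$\sup_I\ \liminf_{N\to\infty}\ \max_{h\in I}\ N\,\mathbb E_{h,N}\operatorname{Reg}_{h,N}(\tilde\pi_N)\ \ge\ \mathfrak r,$$
where $I$ ranges over finite sets of such $h$. If the model is regular, then $N\,\mathbb E_{h,N}\operatorname{Reg}_{h,N}(\hat\pi_N)\to\mathfrak r$ for every $h$, so the SAA policy attains the bound.

## 4 Application to harvesting with nonconcave growth

The harvesting analysis in [5] relies on a concave growth function, which leads to a base-stock policy. With an Allee effect or interacting species, the optimal policy can instead jump between conservation and depletion.

Let $x$ be the biomass of $n$ species. Let $u$, in a box, be the amount stocked (harvested, if negative). Consider
$$x_{t+1}=H(x_t+u_t)+\xi_t,\qquad f=\tfrac12|u|^2+\alpha\cdot u+\ell(x+u).$$
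Here $H$ and $\ell$ are $C^2$ and $\xi$ has a compactly supported $C^2$ density. We assume that the next state stays in a compact subset of $\operatorname{int}\mathcal X$ and that $\rho_0$ is as in Assumption 1.

Let $y(x)=x+\pi^\star(x)$ be the optimal escapement. Off $\mathcal J$, let $\Sigma(x)$ be the covariance matrix of $\nabla_u\psi(x,\pi^\star(x),\xi)$. At a tie between two controls, let $\Sigma(x)=\operatorname{Var}([\psi])\,|u^+-u^-|^{-2}\nu\nu^\top$.

**Corollary 4.1.** Theorems 2.3, 3.1 and 3.2 apply to every such model. If the box constraints do not bind and the model is regular, then
$$\mathfrak r=\tfrac12\int\rho\,\operatorname{tr}\big(\Sigma\,Dy(dx)\big),$$
where the matrix measure $Dy$ is the distributional derivative of $y$.

*Proof.* Proposition 2.4(i) applies, and $Q=\frac12|u|^2+\alpha\cdot u+W(x+u)$ with $W\in C^2$. At interior optimal controls, $\nabla_xQ=\nabla W=-u-\alpha$. Hence $y=x-\alpha-\nabla V$ almost everywhere. Differentiating the optimality condition shows that $Dy$ has Lebesgue density $Q_{uu}^{-1}$. Its jump part is $|u^+-u^-|\nu\nu^\top\mathcal H^{n-1}|_{\mathcal J}$. Its Cantor part is $\nu\nu^\top\Lambda^c$, so $s=\nu$. Now take expectations in (2.4) and (2.5). ∎

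This extends the static formula $\frac12\operatorname{tr}(Q_{uu}^{-1}\Sigma)$, with the inverse Hessian replaced by a measure.

## 5 Discussion

Under smoothness and twist, the sampling error of the SAA policy is described by one Gaussian process and the second variation (2.4).

The results have three limitations. First, Assumption 1 asks for more smoothness than [5]. It allows kinks in the realized cost, but not in the dynamics. Second, in models that are not regular we prove the lower bound but do not claim that SAA attains it. Third, the constants depend on $\gamma$, so the average-cost problem needs a separate argument.

## Appendix A. Proofs of Proposition 2.1 and Theorem 2.2

Assumptions 1 and 2 are in force in Appendices A–C. Constants $C$ may change from line to line. They depend only on the model and on functions that have been fixed.

**Lemma A.1.** (i) Let $x_k\to x$, $\bar u_k\in\mathcal U^\star(x_k)$ and $u_k\in\mathcal U$, with $u_k,\bar u_k\to u$. Suppose that $d_k=u_k-\bar u_k\ne0$, $d_k/|d_k|\to d$ and $g(x_k,u_k)=o(|d_k|^2)$. Then $d\in L(x,u)$ and $d^\top Q_{uu}(x,u)d\le0$.

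(ii) There is $C_0$ such that, for all $x\in\mathcal X$, $u\in\mathcal U$ and $\bar u\in\mathcal U^\star(x)$,
$$|u-\bar u|^2\le C_0\big(g(x,u)+|\nabla_xQ(x,u)-\nabla_xQ(x,\bar u)|^2\big).\tag{A.1}$$

*Proof.* (i) Eventually $u_k$ and $\bar u_k$ lie in the same polytope, and
$$g(x_k,u_k)=\nabla_uQ(x_k,\bar u_k)\cdot d_k+\tfrac12d_k^\top Q_{uu}(x,u)d_k+o(|d_k|^2).$$
The first term on the right is nonnegative. Hence $d^\top Q_{uu}d\le0$ and $\nabla_uQ(x,u)\cdot d_k=o(|d_k|)$.

Vertices outside $\mathcal F(x,u)$ remain nonminimal for nearby linear functions, so $\bar u_k\in\mathcal F(x,u)$ for large $k$. Hoffman's error bound gives
$$\operatorname{dist}(u_k,\mathcal F(x,u))\le C\,\nabla_uQ(x,u)\cdot d_k=o(|d_k|).$$
Thus $d\in L(x,u)$.

(ii) Otherwise there are convergent sequences $x_k,u_k,\bar u_k$ along which the bracket in (A.1) is $o(|d_k|^2)$. The limits of $u_k$ and $\bar u_k$ are optimal and have the same $\nabla_xQ$, so they coincide. A limit $d$ of $d_k/|d_k|$ satisfies $Q_{xu}d=0$. Part (i) now contradicts Assumption 2(ii). ∎

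Choose $\lambda$ with $\lambda I-Q_{xx}\succeq I$ on $\mathcal Z$. Put $\phi_u(x)=\lambda|x|^2/2-Q(x,u)$ and
$$\phi=\max_{u\in\mathcal U}\phi_u=\lambda|x|^2/2-V.$$
The function $\phi$ is convex and Lipschitz. So $\Lambda=\Delta\phi$ is a finite measure on $\operatorname{int}\mathcal X$, with $\Lambda\ge dx$ and $\Lambda(B_r(x))\le Cr^{n-1}$ for all balls. Define
$$\Lambda_r(x)=1+r^{-n}\Lambda(B_r(x)).$$
Then $\Lambda_r\,dx\to dx+|B_1|\Lambda$ weakly as $r\downarrow0$, and
$$\int_{\mathcal O}\Lambda_r\,dx\le C,\qquad\Lambda_r\le1+C/r,\qquad\Lambda_r(y)\le(1+a)^n\Lambda_{(1+a)r}(x)\ \text{ if }|x-y|\le ar.\tag{A.2}$$
If $B_{4r}(x)\subset\mathcal X$, then also
$$\operatorname{diam}\partial\phi(\bar B_r(x))\le Cr\Lambda_{4r}(x).\tag{A.3}$$
Indeed, two applications of Poincaré's inequality give an affine $\ell$ with $\int_{B_{4r}}|\phi-\ell|\le Cr^2\Lambda(B_{4r})$. The convex function $\phi-\ell$ has Lipschitz constant at most $Cr^{-n-1}\int_{B_{4r}}|\phi-\ell|$ on $B_{2r}$ [9, Section 6.3].

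We measure the instability of the optimal decision by
$$\omega_t(x)=\max\big\{|u-\pi^\star(x)|:u\in\mathcal U,\ g(x,u)\le t|u-\pi^\star(x)|\big\}.$$

**Lemma A.2 (Automatic margin bound).** For $x\in\mathcal O$, $y\in\mathcal X$ and $t>0$,
$$\omega_t(x)\le Ct\Lambda_{Ct}(x),\qquad|\pi^\star(y)-\pi^\star(x)|\le\omega_{C|y-x|}(x).$$
In particular, $\int_{\mathcal O}\omega_t\,dx\le Ct$.

*Proof.* Let $\bar u=\pi^\star(x)$ and $d=u-\bar u$, with $g(x,u)\le t|d|$. Put $v=\nabla_xQ(x,u)-\nabla_xQ(x,\bar u)$. By (A.1),
$$|d|\le C_0t+C_0^{1/2}|v|.$$
Let $r=2C_0^{1/2}t$. If $B_{4r}(x)\not\subset\mathcal X$, then $t$ is bounded below and the first claim is trivial. It is also immediate if $v=0$.

Otherwise let $x'=x-rv/|v|$ and $q=\nabla\phi_{\bar u}(x)\in\partial\phi(x)$. Since $\phi\ge\phi_u$ and $\phi_u$ is convex,
$$\phi(x')-\phi(x)-q\cdot(x'-x)\ge r|v|-g(x,u).$$
By (A.3), the left side is at most $Cr^2\Lambda_{4r}(x)$. Hence $|v|\le t|d|/r+Cr\Lambda_{4r}(x)$, and so
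$$|d|\le C_0t+|d|/2+Ct\Lambda_{4r}(x).$$
This proves the first claim.

For the second, take $u=\pi^\star(y)$. Then
$$g(x,u)\le Q(x,u)-Q(x,\bar u)-Q(y,u)+Q(y,\bar u)\le C|y-x||u-\bar u|.\qquad∎$$

*Proof of Proposition 2.1.* (i) Lemma A.2 bounds the difference quotients of $\pi^\star$. It shows that $\pi^\star$ has bounded variation and that $|D\pi^\star|\le C\Lambda$.

For almost every $x$ we have $\sup_r\Lambda_r(x)<\infty$, and hence $\omega_t(x)\le C_xt$ for all $t>0$. Letting $t$ decrease to $g(x,u)/|u-\pi^\star(x)|$ gives
$$g(x,u)\ge|u-\pi^\star(x)|^2/C_x\quad\text{for all }u\in\mathcal U.\tag{A.4}$$
Also $\pi^\star$ is pointwise Lipschitz at such $x$. By Stepanov's theorem it is differentiable almost everywhere.

Let $\mathcal F_0\subset\mathcal F$ be the face with $\pi^\star(x)$ in its relative interior, and let $L_0\subset L$ be its direction space. The pair $(\mathcal F_0,\mathcal F)$ takes finitely many values. On each of its level sets, $\pi^\star\in\mathcal F_0$ and $\nabla_uQ\perp L$. Differentiating at density points gives, almost everywhere,
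$$\operatorname{range}\nabla\pi^\star\subset L_0,\qquad Q_{xu}d=-(\nabla\pi^\star)^\top Q_{uu}d\quad(d\in L).$$
By (A.4), $Q_{uu}$ is positive definite on $L_0$. On the $Q_{uu}$-orthogonal complement of $L_0$ in $L$ we have $Q_{xu}d=0$. So $Q_{uu}$ is positive definite there too, by Assumption 2(ii).

(ii) We have $\partial\phi(x)=\operatorname{conv}\{\nabla\phi_u(x):u\in\mathcal U^\star(x)\}$. Thus $\mathcal J$ is the set where $\phi$ is not differentiable. The set where $\dim\partial\phi\ge k$ is countably $(n-k)$-rectifiable [3, Section 4.1]. Where $\partial\phi(x)$ is a nondegenerate segment, $\nabla\phi$ has an approximate jump whose normal is parallel to that segment. By [2, Theorem 3.78], this is the normal of $\mathcal J$ at $\mathcal H^{n-1}$-almost every point.

(iii) The measures $-\Delta V$ and $\Lambda$ have the same singular part, and $\pi^\star$ is continuous at every point of $\mathcal O\setminus\mathcal J$. Apply the chain rule [2, Theorem 3.96] to $\nabla\phi=\lambda x-\nabla_xQ(x,\pi^\star(x))$. For the Cantor parts it gives
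$$D^c\nabla\phi=-Q_{xu}D^c\pi^\star.$$
By Alberti's theorem [1], the density of $D^c\pi^\star$ with respect to $\Lambda^c$ has rank at most one. So it has the form $s\nu^\top$. ∎

We need four further identities, valid $\Lambda^c$-almost everywhere:
$$\frac{dD^2\phi}{d\Lambda}=\nu\nu^\top,\qquad Q_{xu}s=-\nu,\qquad s\in L,\qquad Q_{uu}s\perp L.\tag{A.5}$$
The first two hold because $dD^2\phi/d\Lambda=-Q_{xu}s\nu^\top$ is symmetric with trace one. For the last two, fix a face and consider the states outside $\mathcal J$ at which $\mathcal F$ equals it. There the projection of $\pi^\star$ on $L^\perp$ and the projection of $\nabla_uQ(\cdot,\pi^\star)$ on $L$ are constant. The Cantor derivative of a function vanishes on each of its level sets [2, Proposition 3.92]. The chain rule then gives both claims.

For Lipschitz $b$, define
$$M_\varepsilon[b](x)=\varepsilon^{-2}\max_{u\in\mathcal U}\big\{\varepsilon(b^\star(x)-b(x,u))-g(x,u)\big\}.$$
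This is convex in $b$, and
$$\Psi(Q+\varepsilon b)=V+\varepsilon b^\star-\varepsilon^2M_\varepsilon[b].\tag{A.6}$$
If $\|b\|_{\rm Lip},\|b'\|_{\rm Lip}\le R$, all maximizers lie within $\omega_{R\varepsilon}(x)$ of $\pi^\star(x)$. Therefore, on $\mathcal O$,
$$|M_\varepsilon[b]-M_\varepsilon[b']|\le\|b-b'\|_{\rm Lip}\,\frac{\omega_{R\varepsilon}}{\varepsilon},\qquad0\le M_\varepsilon[b]\le R\,\frac{\omega_{R\varepsilon}}{\varepsilon}\le CR^2\Lambda_{CR\varepsilon}.\tag{A.7}$$

Consider a sequence $q_\varepsilon=Q+\varepsilon b_\varepsilon+\varepsilon^2c_\varepsilon$ with $\varepsilon\downarrow0$. We call it *admissible with limit* $b\in C^1(\mathcal Z)$ if $\|b_\varepsilon-b\|_{\rm Lip}\to0$ and $(c_\varepsilon)$ is relatively compact in $C(\mathcal Z)$. We write $\pi_\varepsilon(x)$ for a Borel minimizer of $q_\varepsilon(x,\cdot)$ on $\mathcal U$.

**Lemma A.3.** For $x\in\mathcal O$ outside a fixed null set and every admissible sequence,
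$$\varepsilon^{-1}(\pi_\varepsilon(x)-\pi^\star(x))\to d[b](x),\qquad M_\varepsilon[b](x)\to E_{\rm a}[b](x).$$

*Proof.* By (A.4), $\pi_\varepsilon(x)-\pi^\star(x)=O(\varepsilon)$. Uniformly for bounded feasible $d$,
$$\varepsilon^{-2}\big(q_\varepsilon(x,\pi^\star(x)+\varepsilon d)-q_\varepsilon^\star(x)\big)=\varepsilon^{-1}\nabla_uQ\cdot d+\tfrac12d^\top Q_{uu}d+\nabla_ub\cdot d+o(1).$$
For small $\varepsilon$, such $d$ are exactly those in the tangent cone of the polytope. On that cone $\nabla_uQ\cdot d\ge0$, with equality exactly on $\mathcal C$. Hence the rescaled minimizers and minimal values converge to those of (2.3). The case $b_\varepsilon=b$, $c_\varepsilon=0$ gives the second claim. ∎

*Proof of Theorem 2.2.* By (A.7), the measures $M_\varepsilon[b]\,dx$ have bounded mass, and every subsequential limit $\mu$ satisfies $\mu\le C\Lambda$. Fix such a subsequence. We identify $\mu$ on each of the three parts of $\Lambda$.

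*Step 1: the absolutely continuous part.* Write the bound in (A.7) as $A_\varepsilon+A'_\varepsilon$, where $A'_\varepsilon$ is the contribution of the singular part $\Lambda^s$. The functions $A_\varepsilon$ are uniformly integrable, and $A'_\varepsilon\to0$ almost everywhere. By Lemma A.3, $\min\{M_\varepsilon[b],A_\varepsilon\}\to E_{\rm a}[b]$ in $L^1$. Hence
$$0\le\mu-E_{\rm a}[b]\,dx\le C\Lambda^s.$$

*Step 2: the jump part.* Let $S$ be a $C^1$ graph of bounded slope over $e^\perp$, where $|e|=1$. Let $E\subset S\cap\mathcal J$ be a compact set on which $\partial\phi$ is a segment normal to $S$. Countably many such sets cover $\mathcal J$ up to an $\mathcal H^{n-1}$-null set, and such a null set is $\Lambda$-null [2, Lemma 3.76]. So it suffices to identify $\mu|_E$.

Put $E_\varepsilon=\{y+\varepsilon\tau e:y\in E,\ |\tau|\le T\}$. Take $x=y+\varepsilon\tau e$ with $\tau\ne0$, and let $t=\tau\,e\cdot\nu(y)$. Uniformly in $u$,
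$$Q(x,u)=Q(y,u)+\varepsilon\tau e\cdot\nabla_xQ(y,u)+O(\varepsilon^2).$$
On $\mathcal U^\star(y)$, the functions $\tau e\cdot\nabla_xQ$ and $t\nu\cdot\nabla_xQ$ differ by a constant. Hence $\pi^\star(x)\to u_t$. By (A.6) and Danskin's theorem,
$$\varepsilon M_\varepsilon[b](x)\to k_t(u_t)-k_t(v_t).$$
By (A.1), this limit is zero for $|t|\ge C_0^{1/2}\|b\|_{\rm Lip}$. Also $\varepsilon M_\varepsilon[b]\le2\|b\|_\infty$, and $dx=\varepsilon\,dt\,d\mathcal H^{n-1}(y)$ on $E_\varepsilon$. For large $T$, dominated convergence therefore gives
$$\mathbf 1_{E_\varepsilon}M_\varepsilon[b]\,dx\to E_{\rm j}[b]\,\mathcal H^{n-1}|_E.$$

Now consider points outside $E_\varepsilon$ that are within $C\varepsilon$ of $E$. For large $T$, their projections on $e^\perp$ lie outside the compact projection of $E$ but within $C\varepsilon$ of it. These points have volume $o(\varepsilon)$, so they contribute $o(1)$. At all remaining points, the ball in $\Lambda_{CR\varepsilon}$ misses $E$. Thus
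$$0\le\mu-E_{\rm j}[b]\,\mathcal H^{n-1}|_E\le C\Lambda|_{\mathcal O\setminus E},$$
which identifies $\mu|_E$.

*Step 3: the Cantor part.* For $\Lambda^c$-almost every $x_0$, the optimal control $u_0$ is unique and (A.5) holds. Moreover, for balls centered at $x_0$ and $r\downarrow0$,
$$\frac{|B_r|}{\Lambda(B_r)}\to0,\qquad\frac{D^2\phi(B_r)}{\Lambda(B_r)}\to\nu\nu^\top,\qquad\frac{\mu(B_r)}{\Lambda(B_r)}\to\frac{d\mu}{d\Lambda}(x_0).$$
Fix such a point. For $\zeta\in C^1(\mathcal Z)$ define
$$\Upsilon(\zeta)=\limsup_{r\downarrow0}\ \limsup_{\varepsilon\downarrow0}\ \frac1{\Lambda(B_r)}\int_{B_r}M_\varepsilon[\zeta]\,dx,$$
using the fixed subsequence and radii with $\Lambda(\partial B_r)=0$. The function $\Upsilon$ is finite and convex, and $\Upsilon(b)=d\mu/d\Lambda(x_0)$.

First let $\zeta_e=e\cdot\nabla_xQ$ with $e\in\mathbb R^n$. This perturbation acts like a shift of the state:
$$\Psi(Q+\varepsilon\zeta_e)(x)=V(x+\varepsilon e)+O(\varepsilon^2).$$
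Since $\zeta_e^\star=e\cdot\nabla V$ almost everywhere,
$$M_\varepsilon[\zeta_e](x)=\varepsilon^{-2}\big(\phi(x+\varepsilon e)-\phi(x)-\varepsilon e\cdot\nabla\phi(x)\big)+O(1).$$
The first term is nonnegative and converges weakly to $\frac12e^\top D^2\phi\,e$. Hence
$$\Upsilon(\zeta_e)=\tfrac12(e\cdot\nu)^2.\tag{A.8}$$

Next we show that $\Upsilon(\zeta)=0$ whenever $\nabla_u\zeta(x_0,u_0)\cdot s=0$. Let $(e_i)$ be a basis of $\nu^\perp$, and fix $\delta>0$. We claim that there is $T$ such that, for $|x-x_0|+|u-u_0|\le1/T$,
$$|\zeta(x,u)-\zeta^\star(x)|\le\delta|u-\pi^\star(x)|+T\,g(x,u)^{1/2}+T\max_i|\zeta_{e_i}(x,u)-\zeta_{e_i}^\star(x)|.\tag{A.9}$$
For $n=1$ the last term is absent.

If (A.9) fails for $T=1,2,\dots$, we obtain sequences as in Lemma A.1(i) with limit $(x_0,u_0)$. Their limiting direction $d$ satisfies $|\nabla_u\zeta\cdot d|\ge\delta$ and $Q_{xu}d=-a\nu$ for some $a\in\mathbb R$. By (A.5) and Lemma A.1(i), the vector $d'=d-as$ satisfies
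$$d'\in L,\qquad Q_{xu}d'=0,\qquad d'^\top Q_{uu}d'=d^\top Q_{uu}d\le0.$$
Assumption 2(ii) forces $d=as$. Then $\nabla_u\zeta\cdot d=0$, a contradiction. This proves (A.9).

For $x$ near $x_0$ and small $\varepsilon$, the maximizers in $M_\varepsilon[\zeta](x)$ are near $u_0$. Insert (A.9) and assign $g/3$ to each of its three terms. This gives
$$M_\varepsilon[\zeta]\le\delta\,\frac{\omega_{3\delta\varepsilon}}{\varepsilon}+T^2+\sum_{i,\pm}M_\varepsilon[\pm3T\zeta_{e_i}].$$
Lemma A.2 and (A.8) yield $\Upsilon(\zeta)\le C\delta^2$, with $C$ independent of $\delta$. Thus $\Upsilon(\zeta)=0$.

A finite convex function that vanishes on a linear subspace is invariant under translation by that subspace. Choose $e=-(s\cdot\nabla_ub)\nu$. Then $\nabla_u(b-\zeta_e)\cdot s=0$ by (A.5), so
$$\Upsilon(b)=\Upsilon(\zeta_e)=\tfrac12(s\cdot\nabla_ub)^2.$$

The three steps show that $\mu=\mathcal E[b]$. ∎

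By (A.7), $\mathcal R$ is continuous on $C^1(\mathcal Z)$ and has at most quadratic growth. The identity $M_\varepsilon[ab]=a^2M_{a\varepsilon}[b]$ gives $\mathcal E[ab]=a^2\mathcal E[b]$ for $a>0$.

The densities in (2.4) are convex along lines $b+\tau\zeta$. They are differentiable in $\tau$, because $d[b]$ and almost every $v_t$ are unique. So $\int w\,d\mathcal E[b+\tau\zeta]$ can be differentiated under the integral sign. We write its derivative at $\tau=0$ as $\int w\,d\mathcal E'[b;\zeta]$. Then $\mathcal E'[b;b]=2\mathcal E[b]$, and $\mathcal E'[b;u_i]=-\mathcal D_i[b]$ for the coordinate functions $u_i$.

**Lemma A.4.** For an admissible sequence and $\zeta\in C^1(\mathcal Z)$, the following converge weakly:
$$\frac{q_\varepsilon^\star-\Psi q_\varepsilon}{\varepsilon^2}\,dx\to\mathcal E[b],\qquad\frac{\zeta^\star-\zeta(\cdot,\pi_\varepsilon)}{\varepsilon}\,dx\to\mathcal E'[b;\zeta],\qquad\frac{g(\cdot,\pi_\varepsilon)}{\varepsilon^2}\,dx\to\mathcal E[b].$$
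Moreover, $\varepsilon^{-2}(q_\varepsilon^\star-\Psi q_\varepsilon)-M_\varepsilon[b_\varepsilon]\to0$ in $L^1(\mathcal O)$.

*Proof.* By (A.7), $M_\varepsilon[b_\varepsilon]-M_\varepsilon[b]\to0$ in $L^1$. Put
$$T_\varepsilon=\varepsilon^{-1}\big(b_\varepsilon^\star-b_\varepsilon(\cdot,\pi_\varepsilon)\big)-\varepsilon^{-2}g(\cdot,\pi_\varepsilon),$$
and let $\pi'_\varepsilon$ minimize $Q+\varepsilon b_\varepsilon$. Then
$$0\le M_\varepsilon[b_\varepsilon]-T_\varepsilon\le c_\varepsilon(\cdot,\pi'_\varepsilon)-c_\varepsilon(\cdot,\pi_\varepsilon),\qquad\frac{q_\varepsilon^\star-\Psi q_\varepsilon}{\varepsilon^2}=T_\varepsilon+c_\varepsilon^\star-c_\varepsilon(\cdot,\pi_\varepsilon).$$
Off $\mathcal J$, both $\pi_\varepsilon$ and $\pi'_\varepsilon$ converge to $\pi^\star$. By equicontinuity, the differences involving $c_\varepsilon$ tend to zero boundedly. This proves the first and last claims.

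Let $\zeta_\varepsilon\to\zeta$ in the Lipschitz norm. For every real $\tau$,
$$\tau\varepsilon^{-1}\big(\zeta_\varepsilon^\star-\zeta_\varepsilon(\cdot,\pi_\varepsilon)\big)\le M_\varepsilon[b_\varepsilon+\tau\zeta_\varepsilon]-T_\varepsilon.$$
Integrate against $w\ge0$ and let $\varepsilon\downarrow0$. Then divide by $\tau$ and let $\tau\to0$ from both sides. This proves the second claim, even with $\zeta_\varepsilon$ in place of $\zeta$. Taking $\zeta_\varepsilon=b_\varepsilon$ and subtracting $T_\varepsilon$ proves the third. ∎

## Appendix B. Expansion of the empirical DP equation

From now on $\varepsilon=N^{-1/2}$ and $\mathbb G_N=N^{1/2}(\hat P_N-P)$. A sequence has *bounded moments* if each of its moments is bounded in $N$. The suprema below are suprema of jointly Borel families, so they are universally measurable.

We use the following bracketing bound [20, Theorem 19.5 and Lemma 19.36]. Let $\mathscr F$ be a class bounded by $C$, with $L^1(P)$-bracketing numbers at most $(A/\eta)^C$ for $0<\eta<1$, where $A\ge2$. Then $\mathscr F$ is Donsker. If its members have $L^2(P)$-norm at most $\sigma\le1$, then
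$$\mathbb E\sup_{\mathscr F}|\mathbb G_N|\le C'\Big(\sigma\sqrt{\log(A/\sigma)}+\varepsilon\log(A/\sigma)\Big).\tag{B.1}$$
By the bounded differences inequality, each moment of this supremum is bounded in terms of $A$ and $C$.

**Lemma B.1.** The process $\mathfrak B$ has $C^1$ paths, $b_N\rightsquigarrow\mathfrak B$ in the Lipschitz norm, and $\|b_N\|_{\rm Lip}$ has bounded moments. For bounded $h$, the function $\beta_h=\mathbb E[h(\xi)\psi(\cdot,\xi)]$ is $C^1$.

*Proof.* Since $b_N=\mathcal SY_N$ with $Y_N=\mathbb G_N\Phi$, it suffices to treat $\Phi$. The function $V(F(\cdot,\xi))$ is a minimum of functions with uniformly Lipschitz gradients. Hence $\Phi$ is a difference of two functions that are convex and uniformly Lipschitz in $z$ and have $C^2$ means.

Let $\chi$ be one of them, with directional derivative $\chi'(z;e)$ for $|e|\le1$. For small $\delta$, $|z'-z|\le\delta^2$ and $|e'-e|\le\delta$, convexity gives
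$$\frac{\chi(z)-\chi(z-\delta e)}\delta-C\delta\le\chi'(z';e')\le\frac{\chi(z+\delta e)-\chi(z)}\delta+C\delta.$$
This bracket has mean width $O(\delta)$. So (B.1) applies to the class of values and directional derivatives of $\Phi$, and these depend continuously on $(z,e)$ in $L^2(P)$. Also $\mathbb E[\chi'(z;e)+\chi'(z;-e)]=0$. Thus $\Phi(\cdot,\xi)$ is almost surely differentiable at each fixed $z$. The claim on $\beta_h$ follows.

The pair $(Y_N,Y_N')$ converges in distribution in the sup norm to a Gaussian pair with continuous paths. The second component of the limit is linear in $e$. The identity
$$Y_N(z+e)-Y_N(z)=\int_0^1Y_N'(z+te;e)\,dt$$
passes to the limit, so the limit is $C^1$. For pairs satisfying this identity, the Lipschitz norm is at most the sum of the two sup norms. This gives the convergence and the moment bounds. ∎

Define $U_N=N^{1/2}(\hat{\mathcal A}_N-\mathcal A)b_N^\star$ and $a_N=\gamma\big(U_N-\hat{\mathcal A}_NM_\varepsilon[b_N]\big)$.

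**Lemma B.2.** The sup norms of $U_N$, $a_N$ and $c_N$ have bounded moments. The sequences $a_N$ and $c_N$ are tight in $C(\mathcal Z)$. In the sup norm,
$$(\hat{\mathcal A}_N-\mathcal A)M_\varepsilon[b_N]=o_p(1),\qquad c_N=\mathcal Sa_N+o_p(1).$$

*Proof.* Let $q_N=Q+\varepsilon b_N$ and $\Psi_N(c)=N\big(\Psi(q_N+c/N)-\Psi q_N\big)$. We have
$$\hat f_N+\gamma\hat{\mathcal A}_NV=Q+\varepsilon Y_N=Q+\varepsilon(b_N-\gamma\mathcal Ab_N^\star).$$
Together with (A.6), this turns the empirical DP equation into
$$c_N=a_N+\gamma\hat{\mathcal A}_N\Psi_N(c_N).\tag{B.2}$$
In particular, $a_N$ is continuous. The map $\Psi_N$ is nonexpansive and $\Psi_N(0)=0$, so $\|c_N\|_\infty\le\|a_N\|_\infty/(1-\gamma)$.

*Step 1: the process $U_N$.* If $\|b\|_{\rm Lip}\le1$ and $|z-z'|\le\delta$, Lemma A.2 gives
$$|b^\star(F(z',\xi))-b^\star(F(z,\xi))|\le C\delta\,\Lambda_{C\delta}(F(z,\xi)).\tag{B.3}$$
The right side has mean $O(\delta)$, by (A.2) and the boundedness of $p$. Thus (B.1) applies to $\{b^\star(F(z,\cdot)):z\in\mathcal Z\}$, uniformly in $b$. It applies with $\sigma^2=C\delta$ to the increments of this class at scale $\delta$.

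Now write $U_N(z)=N^{-1}\sum_{i,j}H_z(\xi^{(i)},\xi^{(j)})$, where
$$H_z(\xi,\xi')=\psi^\star(F(z,\xi),\xi')-[\mathcal A\psi^\star(\cdot,\xi')](z).$$
We use the decoupling inequality [6, Section 3.1]. For a supremum seminorm, it bounds each moment of $\sum_{i\ne j}H(\xi^{(i)},\xi^{(j)})$ by a constant times that of $\sum_{i\ne j}H(\xi^{(i)},\tilde\xi^{(j)})$, where $(\tilde\xi^{(j)})$ is an independent sample. We apply it to the sup norm and to the modulus of continuity at scale $\delta$.

In both the original and the decoupled sum, the diagonal terms $i=j$ form a bounded average. By (B.3), this average converges uniformly to a Lipschitz function. With its diagonal restored, the decoupled sum divided by $N$ is $\mathbb G_N[\tilde b_N^\star(F(z,\cdot))]$, where $\tilde b_N$ is built from the independent sample.

Condition on $\tilde b_N$ and apply (B.1) and Lemma B.1. It follows that $\|U_N\|_\infty$ has bounded moments and that, for small $\delta$,
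$$\limsup_N\ \mathbb E\sup_{|z-z'|\le\delta}|U_N(z)-U_N(z')|\le C\sqrt{\delta\log(1/\delta)}.$$

*Step 2: the nonlinear term.* Let $\Omega_N=\sup_{t\ge\varepsilon}t^{-1}\|\hat{\mathcal A}_N\omega_t\|_\infty$. For $t\ge1$ the ratio is bounded. For $t\in[\varepsilon,1]$ and $|z'-z|\le t$, Lemma A.2 and (A.2) give
$$t^{-1}\omega_t(F(z',\xi))\le C\Lambda_{Ct}(F(z,\xi)).$$
The right side has mean at most $C$ and is bounded by $CN^{1/2}$. By Chernoff's bound, its sample mean exceeds $v$ with probability at most $\exp(-vN^{1/2}/C)$, for all $v$ above a constant. Take a union bound over dyadic $t$ and over $t$-nets of $\mathcal Z$. There are polynomially many terms in $N$, so $\Omega_N$ has bounded moments. By (A.7),
$$\|\hat{\mathcal A}_NM_\varepsilon[b_N]\|_\infty\le(1+\|b_N\|_{\rm Lip})^2\,\Omega_N.$$
This completes the moment bounds.

Next fix a Lipschitz $b$. The function
$$\varepsilon M_\varepsilon[b]=b^\star-\varepsilon^{-1}\big(\Psi(Q+\varepsilon b)-V\big)$$
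is uniformly bounded and has $L^1(\mathcal O)$-norm $O(\varepsilon)$. Its second term is $C/\varepsilon$-Lipschitz. By (B.3), the bound (B.1) applies with $A=C/\varepsilon$ and $\sigma^2=C\varepsilon$. Hence
$$\|(\hat{\mathcal A}_N-\mathcal A)M_\varepsilon[b]\|_\infty=\sup_z\big|\mathbb G_N[\varepsilon M_\varepsilon[b](F(z,\cdot))]\big|=o_p(1).$$
On the Lipschitz ball of radius $R\ge1$, the left side is Lipschitz in $b$ with constant $R(\Omega_N+C)$, by (A.7). Since $b_N$ is asymptotically tight, a finite net allows us to replace $b$ by $b_N$.

Finally, $\mathcal AM_\varepsilon[b_N]$ is $O_p(1)$ in $C^2$, by (2.1) and (A.7). Together with Step 1, this shows that $a_N$ is tight.

*Step 3: solving (B.2).* We use Prohorov's theorem and almost sure representations [21, Theorem 1.10.4]. Along a further subsequence of any subsequence, we may assume that $a_N\to a$ uniformly, $b_N$ converges, and $\hat P_N\to P$ weakly. Put $c=\mathcal Sa$.

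The number $\Psi_N(c)(y)$ lies between the values of $c(y,\cdot)$ at a minimizer of $q_N(y,\cdot)$ and at a minimizer of $(q_N+c/N)(y,\cdot)$. Hence $\Psi_N(c)(y_N)\to c^\star(y)$ whenever $y_N\to y\in\mathcal O\setminus\mathcal J$.

For every $z$, we have $F(z,\xi)\notin\mathcal J$ almost surely. The extended continuous mapping theorem [21, Theorem 1.11.1] therefore gives
$$[\hat{\mathcal A}_N\Psi_N(c)](z_N)\to[\mathcal Ac^\star](z)\quad\text{whenever }z_N\to z.$$
So this convergence is uniform. Subtracting $c=a+\gamma\mathcal Ac^\star$ from (B.2) gives
$$(1-\gamma)\|c_N-c\|_\infty\le\|a_N-a\|_\infty+\|\hat{\mathcal A}_N\Psi_N(c)-\mathcal Ac^\star\|_\infty\to0.$$
Thus $c_N-\mathcal Sa_N=o_p(1)$, and $c_N$ is tight. ∎

## Appendix C. Proofs of Theorems 2.3, 3.1 and 3.2

We first show that every policy satisfies
$$\|\rho^\pi-\rho\|_\infty\le C\int|\pi-\pi^\star|\rho^\pi dx\le C\operatorname{Reg}(\pi)^{1/2}.\tag{C.1}$$
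The occupation densities obey
$$\rho^\pi-\rho=\gamma\int p(\cdot\mid x,\pi^\star)(\rho^\pi-\rho)\,dx+\gamma\int\big[p(\cdot\mid x,\pi)-p(\cdot\mid x,\pi^\star)\big]\rho^\pi dx.$$
This gives the first inequality, first for the $L^1$ norm and then for the sup norm. For the second, note that $|u-\pi^\star(x)|\le\omega_t(x)+g(x,u)/t$. Integrate, use Lemma A.2, and optimize over $t$.

*Proof of Theorem 2.3.* Part (i) is contained in Lemmas B.1 and B.2. By almost sure representation along subsequences, we may treat $\hat Q_N$ as an admissible sequence with limit $\mathfrak B$. Lemmas A.3 and A.4 then give (ii), jointly with
$$N\int g(\cdot,\hat\pi_N)\rho\,dx\rightsquigarrow\mathcal R(\mathfrak B).$$

The inequality $\hat Q_N(\cdot,\hat\pi_N)\le\hat Q_N^\star$ gives
$$g(\cdot,\hat\pi_N)\le\varepsilon\big(b_N^\star-b_N(\cdot,\hat\pi_N)\big)+2\varepsilon^2\|c_N\|_\infty.$$
Doubling this and subtracting $g(\cdot,\hat\pi_N)$ yields
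$$Ng(\cdot,\hat\pi_N)\le M_\varepsilon[2b_N]+4\|c_N\|_\infty.$$
So $N\int_{\mathcal O}g(\cdot,\hat\pi_N)\,dx$ and $N\operatorname{Reg}(\hat\pi_N)$ have bounded moments. By (C.1), $\rho^{\hat\pi_N}\to\rho$ uniformly in probability. Part (iii) now follows from (2.2).

In a regular model, $\mathcal D$ is linear and $\mathcal R$ is a continuous nonnegative quadratic form. This gives the final statement. ∎

*Proof of Theorem 3.1.* Write $M=M_\varepsilon[b_N]$. By the last claim of Lemma A.4,
$$N\Big(\hat\vartheta_N-J(\pi^\star)-\varepsilon\int b_N^\star\rho_0\Big)=\int(c_N^\star-M)\rho_0+o_p(1).$$
The definitions of $\mathcal S$ and $\rho$ give
$$\int(\mathcal Sq)^\star\rho_0=\int q^\star\rho,\qquad\int M\rho_0+\gamma\int(\mathcal AM)^\star\rho=\int M\rho.$$
By Lemma B.2, the right side of the first display therefore equals
$$\gamma\int U_N^\star\rho-\int M\rho+o_p(1).$$
Its left side is at most $\int M\rho_0+\|c_N\|_\infty$ in absolute value. So all terms have bounded moments, and we may take expectations.

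We have $\mathbb Eb_N=0$ and $\mathbb E\int M\rho\to\mathfrak r$. Only the diagonal terms contribute to the mean of $U_N$, so $\mathbb EU_N(z)=\mathbb E\psi^\star(F(z,\xi),\xi)$. This proves the first limit. Theorem 2.3(iii) gives the second. ∎

*Proof of Theorem 3.2.* *Step 1: the local regret.* Fix $h$, and let $Q_{h,N}$ be the action-value function under $P_{h,N}$. Equation (B.2) remains valid with $P_{h,N}$ in place of $\hat P_N$ and $\beta_h$ in place of $b_N$. In that case
$$a_N(z)=\gamma\,\mathbb E[h(\xi)\beta_h^\star(F(z,\xi))]-\gamma[\mathcal AM_\varepsilon[\beta_h]](z)+O(\varepsilon).$$
This sequence is relatively compact, by (B.3) and (2.1). Step 3 of Lemma B.2 shows that $Q_{h,N}=Q+\varepsilon\beta_h+\varepsilon^2c_{h,N}$ is admissible. The gap $g_{h,N}=Q_{h,N}-\Psi Q_{h,N}$ satisfies
$$Ng_{h,N}=Ng-N^{1/2}(\beta_h^\star-\beta_h)+(c_{h,N}-c_{h,N}^\star)+N(Q_{h,N}^\star-\Psi Q_{h,N}).$$

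For $t\le\log^2N$, the likelihood ratio of $(\xi_0,\dots,\xi_t)$ is $1+o(1)$ uniformly. Later periods have total discounted weight $o(1/N)$. Hence, uniformly in $\pi$,
$$N\operatorname{Reg}_{h,N}(\pi)=(1+o(1))\int Ng_{h,N}(\cdot,\pi)\rho^\pi dx+o(1).$$
Define
$$\Gamma_N(\pi)=N\operatorname{Reg}(\pi),\qquad D_N(\pi;\beta)=N^{1/2}\int\big(\beta^\star-\beta(\cdot,\pi)\big)\rho^\pi dx.$$
By (C.1), $|D_N(\pi;\beta_h)|\le C\Gamma_N(\pi)^{1/2}$. Using (C.1) again, the equicontinuity of $c_{h,N}$, and Lemma A.4, we obtain uniformly in $\pi$
$$N\operatorname{Reg}_{h,N}(\pi)=\Gamma_N(\pi)-D_N(\pi;\beta_h)+\mathcal R(\beta_h)+o(1)\big(1+\Gamma_N(\pi)\big).\tag{C.2}$$
The definition of $M_\varepsilon$, Theorem 2.2, (A.7) and (C.1) also give
$$\Gamma_N(\pi)-D_N(\pi;\beta)\ge-\int M_\varepsilon[\beta]\rho^\pi dx\ge-\mathcal R(\beta)-o(1)\big(1+\Gamma_N(\pi)\big),\tag{C.3}$$
uniformly in $\pi$ and in $\beta$ from a compact subset of $C^1(\mathcal Z)$.

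*Step 2: the lower bound.* Let $(h_i)$ be an orthonormal basis of the centered functions in $L^2(P)$, with each $h_i$ bounded. Draw $\theta\in\mathbb R^k$ from a finitely supported prior. Put $h=\sum_{i\le k}\theta_ih_i$ and $\beta(\theta)=\beta_h$.

The maximum risk over the support of the prior is at least the Bayes risk. We may restrict attention to subsequences along which the Bayes risk is bounded. By (C.2), $\mathbb E\Gamma_N(\tilde\pi_N)$ is then bounded.

Since $D_N$ is linear in $\beta$, conditioning on the sample replaces $\theta$ in that term by its posterior mean $\bar\theta_N$. By (C.2) and (C.3), the Bayes risk is at least
$$\mathbb E\mathcal R(\beta(\theta))-\mathbb E\mathcal R(\beta(\bar\theta_N))-o(1).$$
The log-likelihood ratio of the sample is $\sum_i\theta_i\mathbb G_Nh_i-|\theta|^2/2+o_p(1)$. Hence $\bar\theta_N\rightsquigarrow\mathbb E[\theta\mid\theta+Z]$, where $Z$ is standard normal and independent of $\theta$.

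Now let the priors converge to $\mathcal N(0,\tau^2I_k)$, together with their second moments. The limiting posterior means converge in law to $\tau^2(1+\tau^2)^{-1/2}Z$. Their squares are uniformly integrable by Jensen's inequality. By the homogeneity of $\mathcal R$, the supremum in the theorem is at least
$$\Big(\tau^2-\frac{\tau^4}{1+\tau^2}\Big)\mathbb E\mathcal R(\beta(Z))=\frac{\tau^2}{1+\tau^2}\,\mathbb E\mathcal R\Big(\sum_{i\le k}Z_i\beta_{h_i}\Big).$$
Realize $\mathfrak B=\mathbb G\psi$ and $Z_i=\mathbb Gh_i$ with one $P$-Brownian bridge $\mathbb G$. The last sum is then $\mathbb E[\mathfrak B\mid Z_1,\dots,Z_k]$, which converges almost surely to $\mathfrak B$ in $C^1$. Letting $\tau,k\to\infty$ and using Fatou's lemma gives the bound $\mathfrak r$.

*Step 3: attainment.* Under $P_{h,N}$, contiguity keeps $c_N$ tight. Le Cam's third lemma [21, Section 3.10] gives $b_N\rightsquigarrow b:=\mathfrak B+\beta_h$. By (C.1), (C.2) and Lemma A.4,
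$$N\operatorname{Reg}_{h,N}(\hat\pi_N)\rightsquigarrow\mathcal R(b)-\int\rho\,d\mathcal E'[b;\beta_h]+\mathcal R(\beta_h).$$
When $\mathcal R$ is a quadratic form, this equals $\mathcal R(b-\beta_h)=\mathcal R(\mathfrak B)$. The likelihood ratios are bounded in $L^2$, and $\Gamma_N(\hat\pi_N)$ has bounded moments under $P$. By the Cauchy–Schwarz inequality, the means converge as well. ∎

## Appendix D. Proof of Proposition 2.4

(i) We have $Q=\ell_1(x)+\ell_2(u)+W(G(x)+Bu)$ with $W\in C^2$. Since the Jacobian of $G$ is invertible, two optimal controls with the same $\nabla_xQ$ have the same value $v$ of $\nabla W$. By the first-order conditions, both minimize the strictly convex function $\ell_2(u)+v\cdot Bu$ on $\mathcal U$. So they coincide.

If $Q_{xu}d=0$ with $d\ne0$, then $\nabla^2W\,Bd=0$. Hence $d^\top Q_{uu}d=d^\top\nabla^2\ell_2\,d>0$.

(ii) Here $\nabla_{x''}Q=\nabla_{x''}\bar f$. Thus $\nabla_xQ(x,\cdot)$ and $Q_{xu}$ are both injective.

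(iii) By (2.1) and the contraction property, the map
$$Q\mapsto\theta=Q-\bar f-\gamma\mathcal A\Psi Q$$
is a homeomorphism of $C^2(\mathcal Z_+)$. So it suffices to perturb $Q$.

*Openness.* The proof of Lemma A.1 is unchanged if its $k$th term uses a function $Q_k$ with $Q_k\to Q$ in $C^2$. Hence (A.1) holds on a neighborhood of any $Q$ that satisfies Assumption 2. At relatively interior minimizers, (A.1) implies Assumption 2. Part (i) is immediate, and part (ii) follows by taking $u=\bar u+td$ with $t\to0$.

*Density.* Approximate $Q$ by a polynomial and add $\eta\cdot u+\eta_0|u|^2$. Call the result $Q$ again. Let $x$ range over $\mathbb R^n$, and let $u,u',u''$ range over distinct points in the relative interiors of given polytopes. Consider the three maps
$$\operatorname{proj}_L\nabla_uQ(x,u),\qquad Q(x,u)-Q(x,u'),\qquad\big(Q(x,u)-Q(x,u'),\ Q(x,u)-Q(x,u'')\big),$$
where $L$ is the direction space of the polytope of $u$. Each is a submersion in $(\eta,\eta_0)$. For the third map, this holds because three points on a paraboloid are never collinear. By the parametric Sard theorem, zero is a regular value of all three maps for almost every $(\eta,\eta_0)$. Choose such a parameter close to zero.

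At optimal controls, $Q_{uu}$ is positive semidefinite on $L$. A direction violating Assumption 2(ii) would therefore be orthogonal to the range of the derivative of the first map, which is impossible.

The derivatives of $Q$ along $L$ vanish at optimal controls. Regularity of the second map therefore gives Assumption 2(i). Regularity of the third map shows that $\dim\partial\phi\ge2$ wherever three controls are optimal, and such states form an $\mathcal H^{n-1}$-null set. Since $\mathcal C=L$ at relatively interior minimizers, the model is regular. ∎
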